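# Community-Participated Patrol on Uneven Terrain: A Tight Quadratic Bound under the Orthogonal Vectors Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Anti-poaching patrols often combine rangers, whose effort can be divided among targets, with villagers, who each stay at one target. Wu et al. (2024) model this as a Stackelberg game on $n$ targets. They give a near-quadratic algorithm, which they also propose for the case where villager effectiveness varies with the terrain. We show that in this case the exponent 2 is optimal under the Orthogonal Vectors Hypothesis. The lower bound uses polynomially many villagers and inverse-polynomial accuracy, and it holds even if only one target has a different effectiveness. We also show that the proposed algorithm can return a suboptimal plan on uneven terrain, and we give an exact algorithm that attains the exponent 2. Finally, we prove that the game with two villager skill levels is NP-hard when head counts are written in binary, whereas one skill level is polynomial.

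## 1 Introduction

Local communities increasingly take part in patrols against poaching. Their members work differently from professional rangers: a ranger can randomize over many areas, while a villager keeps to one area for the season. Wu et al. (2024) capture this difference in the *Resources Allocation of Community Participated Patrol* (RACPP) problem. For $n$ targets and inputs bounded by $M$, their Two-Dimensional Binary Search (TDBS) reaches accuracy $\varepsilon$ in $O(n^2\log(M/\varepsilon))$ time. Their Hybrid Waterfilling algorithm (HW) is exact and takes $O(n^4\log n)$ time when $M$ is polynomial in $n$.

In the field, a villager's effectiveness depends on both the terrain and the person. For the first dependence, Wu et al. state that both algorithms carry over. For the second, they prove NP-hardness using an unbounded number of skill levels. This leaves two questions. Is the quadratic cost, which comes from a separate search for each target that might be attacked, necessary? Does the problem remain tractable with just two kinds of villagers, such as trained and untrained?

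We answer the first question for target-specific effectiveness. Under the Orthogonal Vectors Hypothesis (OVH), no algorithm reaches accuracy $\varepsilon$ in time $n^{2-\delta}(M/\varepsilon)^{o(1)}$ for any $\delta>0$. This holds with one ranger and one exceptional target. The hard instances have polynomially many villagers, and the exceptional effectiveness is smaller than the others by a polynomial factor.

A matching upper bound needs a new algorithm, because TDBS can miss the optimum on two targets with different effectiveness. We give an exact algorithm that uses $O(n^2\log M)$ operations. A variant uses $O((n/\varepsilon)\log M)$ operations, so high accuracy is a necessary ingredient of the lower bound.

The answer to the second question is negative unless P = NP. With head counts in binary, two skill levels make the problem NP-hard, even when the levels are arbitrarily close.

## 2 Related Work

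Stackelberg strategies are commonly computed by optimizing separately for each follower response (Conitzer and Sandholm 2006). Waterfilling avoids this enumeration in security games with divisible resources (Kiekintveld et al. 2009). The closest work to ours is Wu et al. (2024), who add indivisible villagers and return to enumeration. We use their model and their greedy principle for placing villagers at a fixed attacker utility. In contrast to their work, we show that the cost of enumeration can be inherent.

Complexity results for security games mostly separate polynomial cases from NP-hard ones (Korzhyk, Conitzer, and Parr 2010; Xu 2016). We instead determine the exponent of a polynomial case, assuming OVH. We know of no earlier superlinear lower bound for a polynomial version of RACPP.

OVH was first studied as a consequence of the Strong Exponential Time Hypothesis (Williams 2005). We assume only OVH itself. Chen (2020) and Saha, Xu, and Ye (2026) transfer its hardness to integer vectors of low dimension, and we rely on their work to keep our numbers polynomially bounded. We pack vectors into numbers by the classical Kronecker substitution. Sums of rounded linear functions are also the source of NP-hardness in real-time scheduling (Eisenbrand and Rothvoß 2008). Here we use such sums to count orthogonal pairs.

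Villagers with few skill levels resemble jobs with few lengths. With multiplicities in binary, multiprocessor scheduling with two job lengths is polynomial (McCormick, Smallwood, and Spieksma 2001). Makespan minimization on related machines is NP-hard with six lengths (Koutecký and Zink 2020). That reduction, like ours, uses a balanced packing problem and nearly equal sizes. In our setting, the presence of a divisible resource lets two sizes suffice.

## 3 Problem Formulation

We follow Wu et al. (2024). A defender protects $n$ targets with $r^{\mathrm p}$ rangers and $m=r^{\mathrm v}$ villagers. A *valid profile* gives each target $j$ ranger effort $p_j\ge 0$ and $v_j\in\mathbb N$ villagers, where $\sum_j p_j\le r^{\mathrm p}$ and $\sum_j v_j\le m$. Rangers have effectiveness $e^{\mathrm p}>0$, and a villager on target $j$ has effectiveness $e_j>0$. The coverage of $j$ is
$$c_j=\min(e^{\mathrm p}p_j+e_jv_j,\,1).$$
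If $j$ is attacked, the defender and the attacker receive
$$U^{\mathrm d}_j=R^{\mathrm d}_jc_j+P^{\mathrm d}_j(1-c_j),\qquad U^{\mathrm a}_j=R^{\mathrm a}_j(1-c_j)+P^{\mathrm a}_jc_j .$$
Rewards $R$ are nonnegative, penalties $P$ are nonpositive, and $\Delta_j=R^{\mathrm a}_j-P^{\mathrm a}_j>0$.

The *sea level* of a profile is $\max_jU^{\mathrm a}_j$, and the targets attaining it are *best responses*. The attacker chooses the best response that the defender prefers. We write OPT for the defender's maximum utility.

**Definition 3.1.** A *target-specific instance* consists of the data above. It has *magnitude* $M\ge2$ if every input number is a fraction whose numerator and denominator are at most $M$ in absolute value.

Our running-time lower bound is for the word RAM with logarithmic word size, under the following standard hypothesis.

**Definition 3.2 (OVH).** For every $\delta>0$ there is a constant $c$ such that no $O(N^{2-\delta})$-time algorithm decides, given two lists of $N$ vectors in $\{0,1\}^{\lceil c\log N\rceil}$, whether some vector of the first list is orthogonal to some vector of the second.

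## 4 Tight Bounds for RACPP with Target-Specific Effectiveness

Section 4.1 proves the lower bound, and Section 4.2 gives an algorithm with the same exponent. Section 4.3 shows why the existing algorithms do not supply this upper bound.

### 4.1 A Conditional Lower Bound: One Exceptional Target

**Theorem 4.1.** *Assume OVH. For every $\delta>0$ there is a constant $C$ such that no $O(n^{2-\delta})$-time algorithm distinguishes $\mathrm{OPT}\ge n^{-C}$ from $\mathrm{OPT}\le-n^{-C}$ on target-specific instances of magnitude at most $n^C$. This holds even if there is one ranger, all payoffs lie in $[-1,1]$, and all targets but one have the same villager effectiveness.*

Applying the theorem with $\delta/2$ rules out additive error $\varepsilon$ in time $n^{2-\delta}(M/\varepsilon)^{o(1)}$.

We reduce from the integer version of the orthogonality problem. The next lemma is due in substance to Saha, Xu, and Ye (2026), building on Chen (2020). Appendix A.1 derives this form from their embedding lemma.

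**Lemma 4.1.** *Assume OVH. For every $\delta>0$ there is a constant $d$ such that no $O(N^{2-\delta})$-time algorithm decides, given lists $X,Y$ of $N$ vectors in $\{-N,\dots,N\}^d$, whether $\langle x,y\rangle=0$ for some $x\in X$ and $y\in Y$.*

We describe each target by an affine *demand* $\ell_j(t)$ with slope $a_j>0$. Given a horizon $H$ and a scale $\kappa>0$ with $0\le\kappa\ell_j(H)\le1$, set
$$R^{\mathrm a}_j=\frac{\ell_j(H)}{a_j},\qquad P^{\mathrm a}_j=R^{\mathrm a}_j-\frac1{\kappa a_j}.\tag{1}$$
These payoffs have the required signs. If $t_j$ is defined by $c_j=\kappa\ell_j(t_j)$, then
$$U^{\mathrm a}_j=H-t_j.\tag{2}$$
Thus the best responses are the targets with the smallest $t_j$.

Next we turn orthogonality into a saving of one villager. Let $Q=8dN^2$ and $\sigma_0=1/(16Q)$, and define
$$\tau_x=Q^d+\sum_{k=0}^{d-1}x_kQ^k,\qquad \alpha_y=\sum_{k=0}^{d-1}y_kQ^{-k-1},\qquad \ell_{y^\pm}(t)=(1\pm\alpha_y)\,t-\frac1{2Q}.$$
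Summing geometric series gives $2\le\tau_x\le2Q^d$ and $|\alpha_y|\le1/7$.

**Lemma 4.2.** *If $|t-\tau_x|\le\sigma_0$, then $\ell_{y^+}(t)$ and $\ell_{y^-}(t)$ are positive, each is at distance at least $1/(4Q)$ from every integer, and*
$$\lceil\ell_{y^+}(t)\rceil+\lceil\ell_{y^-}(t)\rceil=\begin{cases}2\tau_x&\text{if }\langle x,y\rangle=0,\\2\tau_x+1&\text{otherwise.}\end{cases}$$

The proof is in Appendix A.2. To build the game, let
$$H=20NQ^d,\qquad\lambda=\frac1{2H},\qquad\kappa=\frac1{4H},\qquad g_x=(2N+2)\tau_x+2N-\tfrac32 .$$
There are $m=H$ villagers and one ranger, with $e^{\mathrm p}=2\kappa$. The $n=3N+1$ targets are listed below, and their attacker payoffs are given by (1).

| Target | Demand $\ell_j(t)$ | $e_j$ | $P^{\mathrm d}_j$ | $R^{\mathrm d}_j$ |
|---|---|---|---|---|
| the sink $0$ | $2+\lambda t$ | $\kappa\lambda$ | $-1$ | $0$ |
| counters $y^+,y^-$ for $y\in Y$ | $\ell_{y^\pm}(t)$ | $\kappa$ | $-1$ | $0$ |
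| a query for each $x\in X$ | $\frac12+\lambda(t-g_x)$ | $\kappa$ | $-\kappa\ell_x(\tau_x)$ | $1-\kappa\ell_x(\tau_x)$ |

Intuitively, the defender gains only by drawing the attack to some query $x$ with $t_x>\tau_x$. Near $t=\tau_x$, the counters release one villager for each vector orthogonal to $x$. At the sink, a released villager replaces a little ranger effort. The offset $g_x$ makes this saving decide whether the ranger can also cover $x$.

**Lemma 4.3.** *Let $\gamma=\kappa\lambda\sigma_0$. If $X$ and $Y$ contain an orthogonal pair, then $\mathrm{OPT}\ge\gamma$. Otherwise $\mathrm{OPT}\le-\gamma$.*

Lemma 4.3 and Theorem 4.1 are proved in Appendices A.3 and A.4.

### 4.2 A Matching Exact Algorithm: Search with One Extra Villager

Every sea level lies in $I=[\max_jP^{\mathrm a}_j,\max_jR^{\mathrm a}_j]$. For $u\in I$, the condition $U^{\mathrm a}_j\le u$ means that $c_j$ is at least
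$$\mu_j(u)=(R^{\mathrm a}_j-u)^+/\Delta_j\in[0,1],$$
where $z^+=\max(z,0)$. With $k$ villagers, the least ranger coverage that meets all these conditions is
$$F_k(u)=\min_{\mathbf v\in\mathbb N^n,\ \sum_jv_j\le k}\ \sum_j(\mu_j(u)-e_jv_j)^+ .$$
Let $B=e^{\mathrm p}r^{\mathrm p}$. The lowest attainable sea level $u^*$ is the least $u\in I$ with $F_m(u)\le B$. Below, *operations* are arithmetic operations, comparisons and floors.

**Lemma 4.4.** *Let $f$ be $F_m$, $F_{m+1}$ or $F_{m+1}+\mu_i$, and let $z\ge0$. The least $u\in I$ with $f(u)\le z$ can be computed exactly in $O(n\log M)$ operations.*

Knowing $u^*$ is not enough, because a villager may overshoot the coverage that a target needs and so divert the attack from it. The cost of forbidding this can be expressed through a game with one extra villager.

A target with $R^{\mathrm a}_i<u^*$ is never a best response. For every other target, put
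$$k_i=\lfloor\mu_i(u^*)/e_i\rfloor,\qquad\rho_i(u)=\mu_i(u)-k_ie_i,\qquad\bar u_i=R^{\mathrm a}_i-\Delta_ik_ie_i .$$
Then $u^*\le\bar u_i\le R^{\mathrm a}_i$.

**Lemma 4.5.** *Let $R^{\mathrm a}_i\ge u^*$. If $\mu_i(u^*)=1$, then $i$ can be made a best response with coverage 1. Otherwise, for $u\in[u^*,\bar u_i]$, target $i$ can be made a best response at sea level $u$ if and only if*
$$F_{m+1}(u)+\rho_i(u)\le B.\tag{3}$$
*Condition (3) holds at $u=\bar u_i$.*

**Algorithm 1.**

1. Compute $u^*$.
2. For each $i$ with $R^{\mathrm a}_i\ge u^*$, set $u_i=u^*$ if $\mu_i(u^*)=1$. Otherwise let $u_i$ be the larger of $u^*$ and the least $u\in I$ satisfying (3).
3. Return the largest value of $U^{\mathrm d}_i$ at coverage $\mu_i(u_i)$, with a profile attaining it.

**Theorem 4.2.** *Consider a target-specific instance of magnitude $M$.*

*(a) Algorithm 1 finds an optimal profile in $O(n^2\log M)$ operations.*

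*(b) If $1/\varepsilon$ is a positive integer, a profile with utility at least $\mathrm{OPT}-\varepsilon\max_i(R^{\mathrm d}_i-P^{\mathrm d}_i)$ can be found in $O((n/\varepsilon)\log M)$ operations.*

*The bit complexities are $n^2\,\mathrm{polylog}(nM)$ and $(n/\varepsilon)\,\mathrm{polylog}(nM/\varepsilon)$, respectively.*

The proofs are in Appendix B. Under OVH, Theorems 4.1 and 4.2(a) show that the optimal exponent over instances of polynomial magnitude is exactly 2.

### 4.3 Limits of Binary Search and Waterfilling

For each target $i$, TDBS first maximizes the number of villagers on $i$, subject to $i$ being a best response with no ranger effort. It then fixes that number and maximizes the ranger effort on $i$. The exchange argument behind this order needs villagers to be equally effective everywhere. Wu et al. keep the same order for target-specific effectiveness, where it can fail. Their results for uniform effectiveness are not affected.

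**Proposition 4.1.** *For every rational $\eta\in(0,1/2)$ there is a zero-sum target-specific instance with two targets and defender payoffs in $[-1,0]$ on which $\mathrm{OPT}=-\eta$, but TDBS returns at most $-1/2$ at every precision.*

HW lowers the sea level continuously and swaps villagers so that the ranger effort needed stays minimal. Its analysis bounds the number of swaps by $O(n^2)$. On uneven terrain, no bound in terms of $n$ alone is possible, and $n$ villagers already force quadratically many swaps.

**Proposition 4.2.** *For all $n\ge2$ and $m\ge1$ there is a target-specific instance, with $\max_je_j<2\min_je_j$, that has $(n-1)m$ attainable sea levels with the following properties. Each requires ranger effort, each has a unique villager allocation minimizing that effort, and these allocations are pairwise distinct.*

Both propositions are unconditional and are proved in Appendix C.

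## 5 Extension to Villager-Specific Effectiveness

We now let effectiveness depend on the villager and not on the target. The input lists the skill levels and, in binary, the number of villagers at each level. One level is polynomial by Theorem 4.2(a). The next theorem shows that this cannot be extended to two levels unless P = NP.

**Theorem 5.1.** *Fix a rational $\eta\in(0,1)$. Consider RACPP with one ranger and two villager skill levels whose ratio is at most $1+\eta$, with head counts in binary.*

*(a) Deciding whether $\mathrm{OPT}\ge0$ is NP-hard, even for zero-sum games.*

*(b) For general-sum games with defender payoffs in $[-1,0]$, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\le-1+\eta$.*

The idea is to put each target's demand halfway between the strength of a trained team and that of an untrained team with one more member. The ranger budget forces every target to receive one of these two teams, and the head counts then encode a partition. The proof is in Appendix D.

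The proof uses the binary encoding. For unary head counts, a dynamic program over targets and remaining villagers computes the ranger effort needed at any given sea level in polynomial time.

## A Missing Proofs in Section 4.1

### A.1 Proof of Lemma 4.1

We combine the following result with the Chinese remainder encoding of Chen (2020). Logarithms are in base 2.

**Lemma A.1 (Saha, Xu, and Ye 2026, Lemma 3.1).** *There are absolute constants $K_0,L_0,w_0$ with the following property. For integers $b\ge1$ and $L\ge L_0$, let $Z=\lceil L^{K_0b\sqrt L}\rceil$. There exist maps $\phi,\psi:\{0,1\}^b\to\{0,\dots,Z-1\}^{w_0}$ and a set $V\subseteq\{0,\dots,Z\}$ such that, for all $x,y\in\{0,1\}^{bL}$ split into blocks $x^{(i)},y^{(i)}$ of length $b$, the sum $\sum_{i=1}^L\langle\phi(x^{(i)}),\psi(y^{(i)})\rangle$ is at most $Z$, and it lies in $V$ if and only if $\langle x,y\rangle=0$.*

We may assume that $\delta<1$ and that $N$ is large. Let $c$ be the OVH constant for $\delta/2$. Choose a constant $L\ge L_0$ with
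$$K_0\sqrt L\log L\ge6\qquad\text{and}\qquad cK_0\log L/\sqrt L\le\delta/5,$$
and let $b=\lfloor\frac12\log\log N\rfloor$.

There are $Z^{2w_02^b}=N^{o(1)}$ candidate pairs $(\phi,\psi)$. Each can be tested on all $4^{bL}=N^{o(1)}$ pairs $(x,y)$, taking $V$ to be the set of sums attained by orthogonal pairs. We therefore find $\phi$, $\psi$ and $V$ in $N^{o(1)}$ time.

Given a Boolean instance, pad its vectors with zeros and split their coordinates into $G=\lceil c\log N/(bL)\rceil$ groups of length $bL$. Since $Z\ge2^{6b}\ge(\log N)^3/64$, the interval $(Z,2Z]$ contains distinct primes $\pi_1,\dots,\pi_G$. Their product $\Pi$ satisfies
$$\log\Pi\le G\log(2Z)\le(\delta/5+o(1))\log N,$$
so $Lw_0\Pi^2\le N^{\delta/2}$.

Map $x$ to the vector $\hat x\in\{0,\dots,\Pi-1\}^{Lw_0}$ that is congruent modulo each $\pi_k$ to the concatenated $\phi$-images of the blocks in group $k$. Define $\hat y$ in the same way using $\psi$. Then $\langle\hat x,\hat y\rangle\bmod\pi_k$ is the sum in Lemma A.1 for group $k$. Hence $\langle x,y\rangle=0$ if and only if $\langle\hat x,\hat y\rangle$ belongs to
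$$V^*=\{z\in\mathbb N: z<Lw_0\Pi^2\text{ and }z\bmod\pi_k\in V\text{ for all }k\}.$$

For each $z\in V^*$, form the integer instance with vectors $(\hat x,z)$ and $(\hat y,-1)$. Its dimension is $d=Lw_0+1$, and its entries lie in $[-N,N]$. Solving each of these instances in $O(N^{2-\delta})$ time would solve the Boolean instance in $O(N^{2-\delta/2})$ time, contrary to the choice of $c$. ∎

### A.2 Proof of Lemma 4.2

Expand
$$\alpha_y\tau_x=\alpha_yQ^d+\sum_{k,l}x_ky_lQ^{k-l-1}.$$
The first term and all terms with $k>l$ are integers. Call their sum $J$. The terms with $k=l$ sum to $\langle x,y\rangle/Q$. The terms with $k<l$ have total absolute value at most
$$dN^2\sum_{h\ge2}Q^{-h}=\frac1{8(Q-1)}\le\frac1{7Q}.$$
Moving from $\tau_x$ to $t$ changes $\ell_{y^\pm}$ by at most $\frac87\sigma_0=\frac1{14Q}$. Therefore
$$\ell_{y^\pm}(t)=\tau_x\pm J+\xi^\pm,\qquad\text{where}\qquad\left|\xi^\pm-\frac{\pm\langle x,y\rangle-1/2}{Q}\right|<\frac1{4Q}.$$

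The inner product is an integer of absolute value at most $Q/8$. Thus $1/(4Q)\le|\xi^\pm|<1/2$, and $\xi^\pm$ has the sign of $\pm\langle x,y\rangle-1/2$. If $\langle x,y\rangle=0$, both $\xi^+$ and $\xi^-$ are negative. Otherwise exactly one is positive. This gives the distance bound and the formula.

Positivity follows from $t\ge1$, $|\alpha_y|\le1/7$ and $Q\ge8$. ∎

### A.3 Proof of Lemma 4.3

All targets satisfy $0\le\kappa\ell_j(H)\le1/2$, so (1) and (2) apply. Since $0<g_x\le H/2$, every query satisfies
$$1/4\le\ell_x(t)<1\qquad\text{for }0\le t\le H.\tag{4}$$

We measure coverage in units of $\kappa$. Put $q_j=2p_j$, so the ranger constraint is $\sum_jq_j\le2$. Define the *supply* by $s_0=q_0+\lambda v_0$ at the sink and $s_j=q_j+v_j$ elsewhere. Then $c_j=\min(\kappa s_j,1)$. For $t\le H$, we have $t_j\ge t$ if and only if $s_j\ge\ell_j(t)$.

The sink always has $s_0\le2+\lambda H=\ell_0(H)$, so $t_0\le H$. Hence every best response $i$ satisfies
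$$t_i\le H,\qquad c_i\le1/2,\qquad s_i=\ell_i(t_i).\tag{5}$$
An attack on the sink or a counter therefore gives the defender at most $-1/2$. An attack on query $x$ gives
$$c_x-\kappa\ell_x(\tau_x)=\kappa\lambda(t_x-\tau_x).\tag{6}$$

Let $z_x$ be the number of vectors in $Y$ orthogonal to $x$. Let $t=\tau_x+\sigma$ with $|\sigma|\le\sigma_0$, so that $t\in[0,H]$. By Lemma 4.2 and (4),
$$S:=\sum_{j\notin\{0,x\}}\lceil\ell_j(t)\rceil=(N-1)+N(2\tau_x+1)-z_x\le H.$$
Substituting the value of $g_x$ yields
$$\ell_0(t)+\ell_x(t)+\lambda S=\tfrac52+\lambda\left(\tfrac12+2\sigma-z_x\right).\tag{7}$$

**An orthogonal pair exists.** Choose $x$ with $z_x\ge1$, and let $\sigma=\sigma_0$. Put $\lceil\ell_j(t)\rceil$ villagers on each $j\notin\{0,x\}$ and the remaining $H-S$ villagers on the sink. Set $q_x=\ell_x(t)$ and $q_0=\ell_0(t)-\lambda(H-S)>0$, and use no other ranger effort. By (7) and $\lambda H=1/2$,
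$$q_0+q_x=2+\lambda\left(\tfrac12+2\sigma_0-z_x\right)\le2,$$
so the profile is valid. Every target has $t_j\ge t=t_x$. Thus $x$ is a best response, and (6) gives $\mathrm{OPT}\ge\gamma$.

**No orthogonal pair exists.** Suppose that a valid profile has utility greater than $-\gamma$. The attacked target must be a query $x$, and (6) gives $t_x>t:=\tau_x-\sigma_0$. Hence $s_j\ge\ell_j(t)$ for all $j$. By (4) and (5), $s_x<1$. It follows that $v_x=0$ and $q_x\ge\ell_x(t)$.

Consider $j\notin\{0,x\}$, and let $k=\lceil\ell_j(t)\rceil$. Lemma 4.2 and (4) give $\ell_j(t)\ge k-1+\lambda$, because $\lambda\le1/(4Q)$. We claim that $q_j+\lambda v_j\ge\lambda k$. This is clear if $v_j\ge k$. Otherwise,
$$q_j\ge\ell_j(t)-v_j\ge(k-1-v_j)+\lambda\ge\lambda(k-v_j).$$

Summing over all targets and using (7) with $z_x=0$ gives
$$\tfrac52\ \ge\ \sum_j(q_j+\lambda v_j)\ \ge\ \ell_0(t)+\ell_x(t)+\lambda S\ =\ \tfrac52+\lambda\left(\tfrac12-2\sigma_0\right)\ >\ \tfrac52,$$
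a contradiction. ∎

### A.4 Proof of Theorem 4.1

We may assume that $\delta<1$. Take $d$ from Lemma 4.1 and construct the game of Section 4.1.

Multiply all attacker payoffs by $\kappa\lambda$. This preserves best responses. It also places these payoffs in $[-1,1]$, because every demand has slope at least $\lambda$. The defender's payoffs already lie in this interval.

Since $H=O(N^{2d+1})$, both the magnitude and $1/\gamma$ are at most $n^C$ for a constant $C$ depending only on $d$. The game has $3N+1$ targets and is constructed in $O(N)$ time. By Lemma 4.3, an algorithm as in the theorem would contradict Lemma 4.1. ∎

## B Missing Proofs in Section 4.2

Define the *pieces* of target $j$ at level $u$ to be
$$\min\big(e_j,(\mu_j(u)-ke_j)^+\big),\qquad k=0,1,2,\dots$$
They are nonincreasing in $k$ and sum to $\mu_j(u)$. Placing $v_j$ villagers on $j$ covers exactly its first $v_j$ pieces. Let $S_k(u)$ be the sum of the $k$ largest pieces over all targets. These can be chosen to form a prefix at each target, so
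$$F_k(u)=\sum_j\mu_j(u)-S_k(u).\tag{8}$$

### B.1 Proof of Lemma 4.4

Each target has at most two distinct positive piece sizes, and their multiplicities take $O(1)$ operations to compute. Weighted selection by repeated median finding (Blum et al. 1973) evaluates (8) in $O(n)$ operations. It also produces an optimal villager allocation.

The function $f$ is continuous and nonincreasing, and it vanishes at the right end of $I$. Consider the affine functions
$$0,\qquad e_j,\qquad(R^{\mathrm a}_j-u)/\Delta_j-ke_j\qquad(\text{all }j,\ 0\le k\le m).$$
By (8), $f$ is affine on any interval in whose interior no two distinct members of this family cross. Every crossing is a rational with denominator at most some $K=M^{O(1)}$.

If $f\le z$ at the left end of $I$, return that end. Otherwise bisect, maintaining $f(a)>z\ge f(b)$, until $b-a<K^{-2}$. This takes $O(\log M)$ evaluations.

The interval $[a,b]$ now contains at most one rational with denominator at most $K$. Continued fractions find it, if it exists, in $O(\log M)$ operations. Split the interval there and keep the side that preserves the invariant. On that side $f$ is affine, so interpolation gives the exact answer. ∎

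### B.2 Proof of Lemma 4.5

If $\mu_i(u^*)=1$, any profile with sea level $u^*$ has $c_i=1$ and $U^{\mathrm a}_i=P^{\mathrm a}_i=u^*$.

Otherwise let $u\in[u^*,\bar u_i]$. Then $\mu_i(u)<1$ and $0\le\rho_i(u)<e_i$. Target $i$ is a best response at sea level $u$ exactly when $c_i=\mu_i(u)$ and $c_j\ge\mu_j(u)$ for all $j$. The equality forces $v_i\le k_i$, and for any such $v_i$ it can be met by adding ranger effort. Thus the only new restriction is that villagers cannot cover the piece $\rho_i(u)$.

After one piece of size $\rho$ is deleted, the $m$ largest remaining pieces sum to $\min(S_m,S_{m+1}-\rho)$. Indeed, the second expression applies if $\rho$ is at least the $(m+1)$-st largest piece, and the first applies otherwise. The least ranger coverage needed is therefore
$$\max\big(F_m(u),\,F_{m+1}(u)+\rho_i(u)\big).$$
Since $F_m(u)\le B$, this proves the equivalence with (3). Finally, $\rho_i(\bar u_i)=0$ and $F_{m+1}\le F_m$, so (3) holds at $\bar u_i$. ∎

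### B.3 Proof of Theorem 4.2

**Part (a).** The left side of (3) is nonincreasing in $u$. By Lemma 4.5, $\mu_i(u_i)$ is thus the largest coverage with which $i$ can be a best response. The utility $U^{\mathrm d}_i$ is nondecreasing in coverage and ties favor the defender, so Step 3 returns OPT. The algorithm applies Lemma 4.4 at most $n+1$ times. One more weighted selection, as in Appendix B.2, recovers the profile.

**Part (b).** Compute $u^*$. For each integer $h$ with $0\le h\varepsilon\le\min(1,B)$, compute the least $\theta_h\ge u^*$ with $F_{m+1}(\theta_h)\le B-h\varepsilon$. In particular, $\theta_0=u^*$.

Targets with $R^{\mathrm a}_i<u^*$ or $\mu_i(u^*)=1$ are handled as before. For every other $i$, let $h_i$ be the largest $h$ with $\rho_i(\theta_h)\ge h\varepsilon$. The value $h=0$ always qualifies. The level $u\in[\theta_{h_i},\bar u_i]$ with $\rho_i(u)=h_i\varepsilon$ satisfies (3). Hence $i$ can be a best response with coverage $k_ie_i+h_i\varepsilon$.

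To bound the loss, let $h=\lfloor\rho_i(u_i)/\varepsilon\rfloor$. Condition (3) at $u_i$ shows that $\theta_h$ is defined and that $\theta_h\le u_i$. Thus $\rho_i(\theta_h)\ge\rho_i(u_i)\ge h\varepsilon$, so $h_i\ge h$. Each target loses less than $\varepsilon$ in coverage, and choosing the best target gives the stated guarantee. The total cost is $O((n/\varepsilon)\log M)$ operations.

**Bit complexity.** Lemma 4.4 evaluates $f$ only at points with $O(\log M)$ bits. Each evaluation performs a selection among short numbers and then adds $O(n)$ short fractions. Balanced summation with fast multiplication does this in $n\,\mathrm{polylog}(nM)$ bit operations. The levels in (a) have $O(n\log(nM))$ bits, and the remaining steps perform $O(n)$ operations on numbers of that length.

In (b), the long numbers $u^*$ and $\theta_h$ are needed only in comparisons with rationals of denominator at most some $K'=(M/\varepsilon)^{O(1)}$, provided that we find each $k_i$ by binary search. Enclose each long number once in an interval with short endpoints and length less than $(K')^{-2}$. At most one such rational lies inside, and we compare the long number with it once. All later comparisons, and the final profile, use only short numbers. ∎

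## C Missing Proofs in Section 4.3

### C.1 Proof of Proposition 4.1

Give both targets $R^{\mathrm a}=1$, $P^{\mathrm d}=-1$ and $P^{\mathrm a}=R^{\mathrm d}=0$. The best responses are the targets with the smallest coverage, and the defender's utility is $\min(c_1,c_2)-1$. Take one ranger with $e^{\mathrm p}=1-\eta$ and one villager with $(e_1,e_2)=(\eta,1)$.

If the villager is on target 2, the best plan puts the ranger on target 1 and gives utility $-\eta$. If the villager is not on target 2, then $c_1+c_2\le1$ and the utility is at most $-1/2$. Thus $\mathrm{OPT}=-\eta$.

For attacked target 1, TDBS fixes $v_1=1$, since the ranger can then make $c_2\ge\eta=c_1$. For attacked target 2, it rejects $v_2=1$, since this gives $c_2=1>c_1$. In both cases the villager is kept off target 2. ∎

### C.2 Proof of Proposition 4.2

Number the targets $0,\dots,n-1$. Apply (1) with
$$\ell_j(t)=(1+j/n)(t-jm),\qquad H=nm,\qquad\kappa=\frac1{2n^2m}.$$
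Set $e_j=\kappa(1+j/n)$, and take one ranger with $e^{\mathrm p}=1$. The defender's payoffs are arbitrary. Since $\sum_j\kappa\ell_j(H)\le1$, every sea level $H-t$ with $0\le t\le H$ is attainable.

Consider $t=jm+k$, where $1\le j\le n-1$ and $1\le k\le m$. Each target $i\le j$ has exactly $t-im$ positive pieces, all of size $e_i$. Targets $i>j$ have none. Target 0 alone has more than $m$ positive pieces, so ranger effort is required.

Piece sizes strictly increase with the target index. By (8), the unique optimal allocation puts $k$ villagers on target $j$ and $m-k$ on target $j-1$. These $(n-1)m$ allocations are pairwise distinct. ∎

## D Missing Proofs in Section 5

### D.1 Proof of Theorem 5.1

We reduce from Partition with equal cardinalities, which is NP-complete (Garey and Johnson 1979, SP12). The input consists of positive integers $b_1,\dots,b_{2h}$ with sum $2A$, where $A$ is an integer. The question is whether some $h$ of them sum to $A$.

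Let $\zeta=\eta/(2A)$ and $\kappa=\eta/(2A+h)$, and measure coverage in units of $\kappa$. There are $A$ trained villagers of strength $1+\zeta$ and $A+h$ untrained villagers of strength 1. For each $i$, create a target and define
$$D_i=\frac{b_i(1+\zeta)+(b_i+1)}2,\qquad w_i=\frac{1-\zeta b_i}2>0 .$$
The single ranger has strength $\frac12\sum_iw_i$. Note that $\kappa D_i\le\eta$.

**Claim.** *All targets $i$ can receive strength at least $D_i$ simultaneously if and only if the Partition instance has a solution.*

We may assume that all villagers are placed on these targets. Let $L_i$ be their total strength on target $i$. Since $\sum_iL_i=2A+h+\zeta A=\sum_iD_i$, the ranger strength needed is
$$\sum_i(D_i-L_i)^+=\tfrac12\sum_i|D_i-L_i|.$$

If target $i$ has at most $b_i$ villagers, then $L_i\le b_i(1+\zeta)=D_i-w_i$. Equality holds only for a team of exactly $b_i$ villagers, all trained. If it has more than $b_i$ villagers, then $L_i\ge b_i+1=D_i+w_i$. Equality holds only for a team of exactly $b_i+1$ villagers, all untrained.

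The ranger therefore suffices if and only if every target has one of these two teams. Let $E$ be the set of targets with a trained team. The head counts match exactly when
$$\sum_{i\in E}b_i=A\qquad\text{and}\qquad\sum_{i\notin E}(b_i+1)=A+h.$$
These conditions say that $\sum_{i\in E}b_i=A$ and $|E|=h$, which proves the claim.

Set $R^{\mathrm a}_i=1$ and $P^{\mathrm a}_i=1-1/(\kappa D_i)<0$. Then $U^{\mathrm a}_i\le0$ if and only if $c_i\ge\kappa D_i$.

**Part (a).** Make the game zero-sum. Then $\mathrm{OPT}\ge0$ if and only if all demands $D_i$ can be met.

**Part (b).** Give these targets $R^{\mathrm d}_i=0$ and $P^{\mathrm d}_i=-1$. Add one target with $R^{\mathrm a}=0$, $P^{\mathrm a}=-1$ and $R^{\mathrm d}=P^{\mathrm d}=0$.

If all demands can be met, leaving the new target uncovered makes it a best response, so $\mathrm{OPT}=0$. Otherwise every valid profile has a positive sea level. The attacked target is then an original target with $c_i<\kappa D_i\le\eta$, so $\mathrm{OPT}\le-1+\eta$. ∎
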